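\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ones}{\mathbf{1}_N}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\newcommand{\ybar}{\bar{\mathbf{y}}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cle}{\trianglelefteq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

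\begin{document}

\title{A Short Convergence Proof for Dual Consensus Algorithms with Globally-Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This article gives a short proof of the $O(1/k)$ feasibility and objective error bounds obtained by Liu, Wu, Wang, and Lu for the dual consensus algorithm DUCA and its proximal variant Pro-DUCA. The setting is theirs: nonsmooth convex objectives, coupled nonlinear inequalities and affine equalities, and local sets that may be unbounded. We treat both algorithms at once. Differentiating a scalar quadratic yields one telescoping inequality, and each bound follows from a choice of the free multiplier in it. The proof needs no subdifferential calculus, no dual function, and no bound on the dual iterates. Its constants are never larger than the original ones, and an example shows that they are asymptotically attained by Pro-DUCA.
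\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed optimization with coupled constraints, the agents of a network minimize the sum of their costs while sharing constraints to which every agent contributes. Resource allocation is the standard example. Since no agent can evaluate the shared constraints, many algorithms let each agent keep its own estimate of the Lagrange multiplier and drive these estimates to consensus.

Several such algorithms handle nonsmooth problems with a constant stepsize. Tracking-ADMM \cite{FNN20} and Augmented Lagrangian Tracking \cite{FaP23} were introduced with asymptotic guarantees, whereas IPLUX \cite{WWL23} and DPMM \cite{GoZ23} came with sublinear rates. Liu, Wu, Wang, and Lu \cite{LWWL25} placed these methods, or special cases of them, in two families, called DUCA and Pro-DUCA. Their main result \cite[Theorems~2--5]{LWWL25} states that, for both families, the constraint violation and the objective error of the averaged iterate are $O(1/k)$, with explicit constants.

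The proof in \cite{LWWL25}, which is the only one we know of, rests on seven lemmas and two propositions. It controls the constraint violation through the size of the dual iterates, and so must show that these are bounded. For DUCA, this bound is imported from the analysis of the approximate method of multipliers (AMM) \cite{WuL23}. For Pro-DUCA, it is derived by a separate argument.

In this article, we replace both arguments by one lemma. The tools are classical ones from the theory of proximal and multiplier methods, and they are credited in Section~\ref{sec:related}. Our contributions are the following.
\begin{enumerate}
    \item We prove the main result of \cite{LWWL25} directly from the update formulas, for DUCA and Pro-DUCA simultaneously. The complete proof consists of Section~\ref{subsec:rates} and Appendix~\ref{app:key}.
    \item Our constants are at most those of \cite{LWWL25}, and we show that they cannot be reduced by any fixed factor. For DUCA, the bounds require only that the subproblems be solvable, so the local sets need not be compact.
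    \item The same lemma gives the dual objective and consensus error bounds that \cite{LWWL25} quotes from \cite{WuL23}.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:algorithm} state the problem and the algorithms. Section~\ref{sec:related} relates our argument to earlier ones. Section~\ref{sec:convergence} derives the rates, Section~\ref{sec:example} shows that they are tight, and Section~\ref{sec:conclusion} concludes.

\emph{Notation and Definition:} We write $\ones$ for the all-ones vector in $\R^N$, $\otimes$ for the Kronecker product, and $(a,b)$ for the column obtained by stacking $a$ and $b$. If $Q$ is symmetric positive semidefinite ($Q\succeq0$), then $\norm{u}_Q^2:=u^TQu$, $Q^\dag$ is its pseudo-inverse, and $\lambda_1(Q)$ is its largest eigenvalue.

Let $K:=\R^m_+\times\R^p$ and $\cK:=K^N$. In each block of length $m+p$, we call the first $m$ coordinates \emph{inequality coordinates}. The projection onto $K$ or $\cK$, denoted by $\cP$, takes the positive part of these coordinates and leaves the others unchanged. We write $u\cle u'$ if $u_j\le u'_j$ in the inequality coordinates and $u_j=u_j'$ in the others. Coordinate by coordinate, one sees that $u\cle\cP[u]$, and that $u\cle u'$ implies
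\begin{align}
    \ip{y}{u}&\le\ip{y}{u'} &&\text{for all $y$ in $K$ (or $\cK$)},\label{eq:pairing}\\
    |\cP[u]_j|&\le|u'_j| &&\text{for all $j$}.\label{eq:smallest}
\end{align}

\section{Problem and Motivation}\label{sec:problem}

Each agent $i\in\{1,\dots,N\}$ holds a set $X_i\subseteq\R^{d_i}$ and functions $f_i$, $g_i$, $h_i$ on $X_i$, with values in $\R$, $\R^m$, $\R^p$ respectively. The network has to solve
\begin{equation}\label{prob:CC}\tag{$\mathcal{CC}$}
\begin{aligned}
    \underset{x_i\in X_i\ \forall i}{\text{minimize}}\quad&\textstyle\sum_i f_i(x_i)\\
    \text{subject to}\quad&\textstyle\sum_i g_i(x_i)\le\zero,\quad\sum_i h_i(x_i)=\zero .
\end{aligned}
\end{equation}
For $\bx=(x_1,\dots,x_N)\in X:=X_1\times\dots\times X_N$, put $f(\bx):=\sum_if_i(x_i)$ and
\begin{align*}
    \tg(\bx)&:=\big(g_1(x_1),h_1(x_1),\dots,g_N(x_N),h_N(x_N)\big),\\
    G(\bx)&:=\textstyle\big(\sum_ig_i(x_i),\ \sum_ih_i(x_i)\big).
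\end{align*}
The coupled constraints then read $G(\bx)\cle\zero$, and their violation is $\norm{\cP[G(\bx)]}$.

\begin{assumption}\label{asp:convex}
For every $i$, the set $X_i$ is convex, $f_i$ and the components of $g_i$ are convex, and $h_i$ is affine.
\end{assumption}

\begin{assumption}\label{asp:multiplier}
Problem~\eqref{prob:CC} has an optimal solution $\bx^\star$, with value $f^\star$, and there is $y^\star\in K$ such that
\begin{equation}\label{eq:multiplier}
    f(\bx)+\ip{y^\star}{G(\bx)}\ge f^\star\quad\forall\bx\in X.
\end{equation}
\end{assumption}

In \cite{LWWL25}, it is assumed instead that an optimal solution exists and that Slater's condition holds, i.e., some point in the relative interior of $X$ satisfies the equalities and strictly satisfies the inequalities. Under Assumption~\ref{asp:convex}, these conditions imply that there is no duality gap and that a dual optimal solution exists \cite[Proposition~5.3.5]{Ber09}. Any such solution satisfies \eqref{eq:multiplier}, so our setting contains that of \cite{LWWL25}.

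Our approach is motivated by the quantity $f(\bx)-f^\star+\ip{y}{G(\bx)}$, viewed as a function of $y\in K$. At $y=\zero$ it is the objective error. At $y=y^\star$ it is nonnegative, and from there it grows in the direction $\cP[G(\bx)]$ with slope equal to the constraint violation. An upper bound that is valid for \emph{all} $y\in K$ therefore controls both errors.

\section{Algorithm Description}\label{sec:algorithm}

The algorithms of \cite{LWWL25} depend on scalars $\rho>0$ and $\alpha\ge0$, and on symmetric matrices $P_A,P_H,P_{\tH}\in\R^{N\times N}$. The following conditions are those of \cite[Assumptions~3 and~5]{LWWL25}.

\begin{assumption}\label{asp:matrices}
We have $P_A\succeq0$ and $P_H\succeq P_{\tH}\succeq0$. Both $P_H$ and $P_{\tH}$ have null space $\mathrm{span}(\ones)$. The matrix $P_D:=P_A+\rho P_H$ is diagonal and positive definite.
\end{assumption}

Let $A:=P_A\otimes I_{m+p}$, define $H$, $\tH$, $D$ likewise, and set $B:=\tH^{1/2}$. Starting from any $\bx^0\in\R^{\sum d_i}$, $\by^0\in\cK$, and $\bz^0\in\R^{N(m+p)}$, the iteration computes $\bw^k:=A\by^k-B\bz^k$ and
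\begin{align}
    \bx^{k+1}&\in\arg\min_{\bx\in X}\Big\{f(\bx)+\tfrac12\norm{\cP[\bw^k+\tg(\bx)]}_{D^{-1}}^2\nonumber\\
    &\hspace{8em}+\tfrac\alpha2\norm{\bx-\bx^k}^2\Big\},\label{eq:x}\\
    \by^{k+1}&=D^{-1}\cP[\bw^k+\tg(\bx^{k+1})],\label{eq:y}\\
    \bz^{k+1}&=\bz^k+\rho B\by^{k+1}.\label{eq:z}
\end{align}
This is DUCA if $\alpha=0$ and Pro-DUCA if $\alpha>0$. In \cite{LWWL25}, the factor $D^{-1}$ in \eqref{eq:y} is written inside the projection, which is equivalent because $D$ is positive and diagonal. For the same reason, $\by^k\in\cK$ for all $k$. The communication graph enters only through the choice of the matrices, and we refer to \cite[Section~III-D]{LWWL25} for the distributed implementations.

\begin{remark}
Our results apply to every sequence that satisfies \eqref{eq:x}--\eqref{eq:z}. Such a sequence exists, for instance, when $X$ is closed, the functions are continuous on $X$, and either $\alpha>0$ or $X$ is bounded. We make no other use of the compactness that \cite{LWWL25} assumes for DUCA.
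\end{remark}

\section{Connections to Earlier Analyses}\label{sec:related}

This section identifies the origin of each ingredient and the steps of the original proof that are no longer needed.

\subsection{Analyses of Distributed Methods}

\subsubsection{DUCA and Pro-DUCA \cite{LWWL25}}
We take the reference vector $\bv^\star$ and the form of the quadratic energy from \cite{LWWL25}, which builds on \cite{WuL23,WWL23}. Lemmas~3 and~4 of \cite{LWWL25} are special cases of our one-step inequality \eqref{eq:onestep}, with the multiplier fixed at zero. The passage from feasibility to the lower objective bound is also the same as there.

Three parts of that proof disappear. The first is the equivalence of DUCA with AMM, along with Danskin's theorem, strong duality for the consensus problem, and the convergence theory of AMM. The second is the subdifferential calculus for the augmented Lagrangian, whose role is taken by the scalar inequality \eqref{eq:smallest}. The third is the formula for the accumulated constraint violation, along with the two boundedness lemmas for the dual iterates. Leaving the multiplier free makes these unnecessary.

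\subsubsection{Operator-based analyses \cite{GoZ23,YuX26}}
Gong and Zhang \cite{GoZ23} derive DPMM, which has a single communication matrix, as a prediction-correction proximal point method, and bound a first-order residual. Yuan and Xiao \cite{YuX26} prove a linear rate for Proximal-Tracking under strong convexity and calmness, and discuss its extension to Augmented Lagrangian Tracking. These results concern other error measures or stronger assumptions.

\subsection{Analyses of Centralized Methods}

\subsubsection{Proximal point estimates}
Rockafellar \cite{Roc76} interpreted multiplier methods as proximal point iterations; see \cite{LRS26} for a recent treatment with semidefinite metrics. Telescoping in such a metric gives ergodic $O(1/k)$ rates \cite{HeY12}, and Lu and Yang \cite[Theorem~1]{LuY23} reduce this argument to a few lines once the iteration is written as a subdifferential inclusion. Our Lemma~\ref{lem:key} is an estimate of this type for the saddle function
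\[
    f(\bx)+\ip{\by}{\tg(\bx)-B\bz}-\tfrac\rho2\norm{\by}_{H-\tH}^2,
\]
and the last step of its proof is the same telescoping. We reach that step without forming the inclusion. The fact \eqref{eq:smallest} that permits this is the slack-variable description of the classical penalty for inequalities \cite{Roc73}.

\subsubsection{Free multipliers}
Deducing objective and feasibility bounds from an estimate that holds for all multipliers is a known device; see \cite[Theorem~3.60]{Bec17} and, for nonlinear inequalities, Xu \cite[Lemma~1]{Xu21}. Xu's test multipliers lie on rays from the origin. We use a ray from $y^\star$ and optimize the distance along it, which is what recovers the constants of \cite{LWWL25}.

\section{Convergence Analysis}\label{sec:convergence}

Throughout this section, Assumptions~\ref{asp:convex}--\ref{asp:matrices} hold and $\bs^k:=(\bx^k,\by^k,\bz^k)$ satisfies \eqref{eq:x}--\eqref{eq:z} with some $\alpha\ge0$. We write $\xbar^k:=\frac1k\sum_{l=1}^k\bx^l$, $\ybar^k:=\frac1k\sum_{l=1}^k\by^l$, and $M:=\mathrm{diag}(\alpha I,A,I/\rho)\succeq0$.

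\subsection{Rates of DUCA and Pro-DUCA}\label{subsec:rates}

All the bounds come from the following inequality.

\begin{lemma}\label{lem:key}
Let $\bs=(\bx,\ones\otimes y,\bz)$, where $\bx\in X$, $y\in K$, and $\bz\in\R^{N(m+p)}$. Then, for all $k\ge1$,
\begin{multline}\label{eq:key}
    f(\xbar^k)+\ip{y}{G(\xbar^k)}-f(\bx)-\ip{\ybar^k}{\tg(\bx)-B\bz}\\
    \le\frac{\norm{\bs^0-\bs}_M^2-\norm{\bs^k-\bs}_M^2}{2k}.
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

To apply the lemma, define
\[
    \bv^0:=B\bz^0,\qquad\bv^\star:=\tg(\bx^\star)-\tfrac1N\ones\otimes G(\bx^\star).
\]
The blocks of $\bv^\star$ sum to zero, so $\bv^\star$ lies in the range of $B$. Hence $\bz:=\bz^0+B^\dag(\bv^\star-\bv^0)$ satisfies $B\bz=\bv^\star$ and $\norm{\bz^0-\bz}=\norm{\bv^0-\bv^\star}_{\tH^\dag}$. Since $\bx^\star$ is feasible, we have $\tg(\bx^\star)\cle\bv^\star$, and so $\ip{\ybar^k}{\tg(\bx^\star)-B\bz}\le0$ by \eqref{eq:pairing}. With this $\bz$ and $\bx=\bx^\star$, the lemma gives, for every $y\in K$,
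\begin{equation}\label{eq:gap}
    f(\xbar^k)-f^\star+\ip{y}{G(\xbar^k)}\le\frac{\norm{\by^0-\ones\otimes y}_A^2+\Delta}{2k},
\end{equation}
where $\Delta:=\alpha\norm{\bx^0-\bx^\star}^2+\frac1\rho\norm{\bv^0-\bv^\star}_{\tH^\dag}^2$.

The rates are expressed through $\by^\star:=\ones\otimes y^\star$ and
\[
    a:=\norm{\by^0-\by^\star}_A,\quad R:=\sqrt{a^2+\Delta},\quad\beta:=\sqrt{\mathrm{tr}\,P_D}.
\]
As $\ones^TP_A\ones=\ones^TP_D\ones=\beta^2$, we have $\norm{\ones\otimes y}_A=\beta\norm{y}$ for every $y$.

\begin{theorem}[feasibility error]\label{thm:feasibility}
For all $k\ge1$,
\[
    r_k:=\norm{\cP[G(\xbar^k)]}\le\frac{\beta(a+R)}{k}.
\]
\end{theorem}
\begin{proof}
We may assume $r_k>0$. The unit vector $e:=\cP[G(\xbar^k)]/r_k$ lies in $K$ and satisfies $\ip{e}{G(\xbar^k)}=r_k$. Take $y=y^\star+(t/\beta)e$ with $t>0$ in \eqref{eq:gap}. Using \eqref{eq:multiplier} on the left and the triangle inequality on the right, we obtain $tr_k/\beta\le((a+t)^2+\Delta)/(2k)$, that is,
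\[
    \frac{kr_k}{\beta}\le a+\frac12\Big(t+\frac{R^2}{t}\Big).
\]
Set $t=R$, or let $t\downarrow0$ if $R=0$.
\end{proof}

\begin{theorem}[objective error]\label{thm:objective}
For all $k\ge1$,
\[
    -\frac{\norm{y^\star}\beta(a+R)}{k}\le f(\xbar^k)-f^\star\le\frac{\norm{\by^0}_A^2+\Delta}{2k}.
\]
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:gap} with $y=\zero$. By \eqref{eq:multiplier} and \eqref{eq:pairing}, $f^\star-f(\xbar^k)\le\ip{y^\star}{\cP[G(\xbar^k)]}\le\norm{y^\star}r_k$, so the lower bound follows from Theorem~\ref{thm:feasibility}.
\end{proof}

\subsection{Recovery of the Original Bounds}\label{subsec:recovery}

The constants in \cite{LWWL25} are built from $\bar\beta:=\sqrt{N\lambda_1(P_A)}$, $\bz^\star:=B^\dag\tg(\bx^\star)$, $C_1:=\bar\beta\norm{y^\star}$, and
\begin{align*}
    S&:=\big(a^2+\norm{\bz^0-\bz^\star}^2/\rho\big)^{1/2},\\
    C_2&:=\big((\norm{\by^0}_A+C_1)^2+\Delta\big)^{1/2}.
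\end{align*}
There, $\bv^\star$ is defined as $B\bz^\star$. This agrees with our definition, because $BB^\dag$ is the orthogonal projection that subtracts the mean block. In the present notation, the main result of \cite{LWWL25} reads as follows.

\begin{corollary}[{\cite[Theorems~2--5]{LWWL25}}]\label{cor:original}
Let $\Gamma:=\bar\beta(a+S)$ for DUCA and $\Gamma:=\bar\beta(\norm{\by^0}_A+C_1+C_2)$ for Pro-DUCA. Then, for all $k\ge1$, $r_k\le\Gamma/k$ and
\[
    -\frac{\norm{y^\star}\Gamma}{k}\le f(\xbar^k)-f^\star\le\frac{\norm{\by^0}_A^2+\Delta}{2k}.
\]
\end{corollary}
\begin{proof}
It suffices to check that $\beta(a+R)\le\Gamma$. First, $\beta^2=\ones^TP_A\ones\le\bar\beta^2$. If $\alpha=0$, then $R\le S$, since
\[
    \norm{\bv^0-\bv^\star}_{\tH^\dag}=\norm{B^\dag B(\bz^0-\bz^\star)}\le\norm{\bz^0-\bz^\star}.
\]
If $\alpha>0$, use $a\le\norm{\by^0}_A+\beta\norm{y^\star}\le\norm{\by^0}_A+C_1$, which also gives $R\le C_2$.
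\end{proof}

The remaining theorem of \cite{LWWL25} is quoted there from \cite{WuL23}. It concerns the dual function $\tq(\by):=\inf_{\bx\in X}\{f(\bx)+\ip{\by}{\tg(\bx)}\}$, for which $\tq(\by^\star)=f^\star$. We did not need it above, but it also follows from Lemma~\ref{lem:key}.

\begin{corollary}[dual errors]\label{cor:dual}
Let $\alpha=0$ and $C_3:=(\norm{\bz^0-\bz^\star}+\sqrt\rho\,S)/\rho$. Then, for all $k\ge1$, $\norm{B\ybar^k}\le C_3/k$ and
\[
    -\frac{\norm{\bz^\star}C_3}{k}\le f^\star-\tq(\ybar^k)\le\frac{a^2+\norm{\bz^0}^2/\rho}{2k}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

These are the bounds of \cite[Theorem~1]{LWWL25}, except that the last one is smaller by $S^2/(2k)$.

\section{A Tight Example}\label{sec:example}

We now show that no constant factor is lost in Theorems~\ref{thm:feasibility} and~\ref{thm:objective}. Consider \eqref{prob:CC} with one equality constraint, no inequality constraints, and
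\[
    X_i=\R,\qquad f_i(x_i)=-\varepsilon x_i,\qquad h_i(x_i)=\varepsilon x_i,
\]
where $\varepsilon>0$. Assumption~\ref{asp:multiplier} holds with $\bx^\star=\zero$, $f^\star=0$, and $y^\star=1$. Run Pro-DUCA with $\alpha=1$ and any admissible matrices for which $P_D=I$. Start from $\bx^0=\bz^0=\zero$ and $\by^0=(1+\eta)\ones$, where $\eta=\pm1$. Then $\Delta=0$ and $\beta=a=R=\sqrt N$.

By induction, $\bz^k=\zero$ and all agents hold the same pair $(x^k,y^k)$, which obeys
\[
    x^{k+1}=x^k-\varepsilon(y^{k+1}-1),\qquad y^{k+1}=y^k+\varepsilon x^{k+1}.
\]
In complex notation, this gives $y^k-1+\mathrm{i}x^k=\eta(1+\mathrm{i}\varepsilon)^{-k}$. Summing the second recursion gives
\[
    kG(\xbar^k)=-kf(\xbar^k)=N(y^k-y^0).
\]
For each horizon $k$, choose the instance $\varepsilon=\pi/k$. As $k\to\infty$, we have $(1+\mathrm{i}\pi/k)^{-k}\to-1$, and hence
\[
    kr_k\to2N,\qquad k\big(f(\xbar^k)-f^\star\big)\to2\eta N.
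\]
Since $\beta(a+R)=2N$, the choice $\eta=-1$ asymptotically attains both the feasibility bound and the lower objective bound. For $\eta=1$ we have $\frac12\norm{\by^0}_A^2=2N$, so the upper objective bound is asymptotically attained as well.

\section{Conclusion}\label{sec:conclusion}

The $O(1/k)$ rates of DUCA and Pro-DUCA follow from a single inequality with a free multiplier, whose proof uses only convexity and the update formulas. The proximal parameter needs no separate treatment, and the dual iterates need not be bounded first. The resulting bounds imply all five convergence theorems of \cite{LWWL25}, and the primal bounds are asymptotically tight for Pro-DUCA.

\appendix

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Fix an iteration $l\ge0$, write $\bs^+=(\bx^+,\by^+,\bz^+)$ for $\bs^{l+1}$, and put $\by:=\ones\otimes y$ and $\bu:=D\by^+-\bw^l$. By \eqref{eq:y},
\begin{equation}\label{eq:slack}
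    \tg(\bx^+)\cle\bu .
\end{equation}

\noindent\textbf{Step 1: the primal update.}
For $t\in[0,1]$, let $\bx_t:=(1-t)\bx^++t\bx\in X$. Assumption~\ref{asp:convex} and \eqref{eq:slack} give $\tg(\bx_t)\cle(1-t)\bu+t\tg(\bx)$, that is,
\[
    \bw^l+\tg(\bx_t)\cle D\by^++t(\tg(\bx)-\bu).
\]
Since $D$ is diagonal, \eqref{eq:smallest} and the convexity of $f$ show that the objective of \eqref{eq:x} at $\bx_t$ is at most
\begin{multline*}
    \phi(t):=(1-t)f(\bx^+)+tf(\bx)+\tfrac\alpha2\norm{\bx_t-\bx^l}^2\\
    +\tfrac12\norm{D\by^++t(\tg(\bx)-\bu)}_{D^{-1}}^2 .
\end{multline*}
By \eqref{eq:y}, $\phi(0)$ is the value of that objective at its minimizer $\bx^+$. The quadratic polynomial $\phi$ therefore satisfies $\phi(t)\ge\phi(0)$ on $[0,1]$. Thus $\phi'(0)\ge0$, which reads
\begin{multline}\label{eq:primal}
    f(\bx^+)-f(\bx)-\ip{\by^+}{\tg(\bx)}\\
    \le\alpha\ip{\bx^+-\bx^l}{\bx-\bx^+}-\ip{\by^+}{\bu}.
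\end{multline}

\noindent\textbf{Step 2: the dual updates.}
From $D=A+\rho H$ and \eqref{eq:z},
\[
    \bu=A(\by^+-\by^l)+\rho(H-\tH)\by^++B\bz^+ .
\]
The matrices $H$, $\tH$, and $B$ annihilate $\by$, and $H\succeq\tH$. Hence
\[
    \ip{\bu}{\by-\by^+}\le\ip{A(\by^+-\by^l)}{\by-\by^+}-\ip{B\by^+}{\bz^+}.
\]
Moreover, $\ip{y}{G(\bx^+)}=\ip{\by}{\tg(\bx^+)}\le\ip{\by}{\bu}$ by \eqref{eq:slack} and \eqref{eq:pairing}. Combining these two inequalities and using $B\by^+=(\bz^+-\bz^l)/\rho$, we get
\begin{multline}\label{eq:dual}
    \ip{y}{G(\bx^+)}+\ip{\by^+}{B\bz}\le\ip{A(\by^+-\by^l)}{\by-\by^+}\\
    +\tfrac1\rho\ip{\bz^+-\bz^l}{\bz-\bz^+}+\ip{\by^+}{\bu}.
\end{multline}

\noindent\textbf{Step 3: telescoping.}
Adding \eqref{eq:primal} and \eqref{eq:dual} cancels $\ip{\by^+}{\bu}$ and leaves
\begin{align}
    &f(\bx^+)+\ip{y}{G(\bx^+)}-f(\bx)-\ip{\by^+}{\tg(\bx)-B\bz}\nonumber\\
    &\qquad\le\ip{M(\bs^+-\bs^l)}{\bs-\bs^+}\nonumber\\
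    &\qquad\le\tfrac12\norm{\bs^l-\bs}_M^2-\tfrac12\norm{\bs^+-\bs}_M^2,\label{eq:onestep}
\end{align}
where the last two lines differ by $\frac12\norm{\bs^+-\bs^l}_M^2$. The first line is convex in $(\bx^+,\by^+)$, because $y\in K$. Averaging over $l=0,\dots,k-1$ and applying Jensen's inequality proves \eqref{eq:key}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:dual}}\label{app:dual}

Take $\bs=(\bx^\star,\by^\star,\bz^\star)$ in \eqref{eq:key}. The left side is nonnegative, by \eqref{eq:multiplier} and $\tg(\bx^\star)\cle B\bz^\star$. Hence $\norm{\bs^k-\bs}_M\le\norm{\bs^0-\bs}_M=S$, and in particular $\norm{\bz^k-\bz^\star}\le\sqrt\rho\,S$. Summing \eqref{eq:z} gives $\rho kB\ybar^k=\bz^k-\bz^0$, so $\norm{B\ybar^k}\le C_3/k$.

Evaluating the infimum that defines $\tq$ at $\bx^\star$ gives
\[
    \tq(\ybar^k)\le f^\star+\ip{\ybar^k}{B\bz^\star}\le f^\star+\norm{\bz^\star}C_3/k,
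\]
which is the lower bound. Finally, take $\bs=(\bx,\by^\star,\zero)$ in \eqref{eq:key}. By \eqref{eq:multiplier} and $\alpha=0$,
\[
    f^\star-f(\bx)-\ip{\ybar^k}{\tg(\bx)}\le\frac{a^2+\norm{\bz^0}^2/\rho}{2k}.
\]
The supremum over $\bx\in X$ is the upper bound.\hfill$\square$

\end{document}
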